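# The minimal entropy of a weakly dependent sequence

Claude

*Autonomous unpublished manuscript*

Kallabis and Neumann proved a Bernstein-type inequality for bounded sequences whose covariances of products decay exponentially. We ask how little randomness such a sequence can contain. For a stationary sequence of signs with decay rate $\mathrm e^{-\beta r}$, the least possible entropy of $n$ consecutive terms is asymptotically $2\beta n/\ln n$ bits. For faster rates $\mathrm e^{-\phi(r)}$, deterministic sequences exist if and only if $\int^\infty \mathrm dr/\phi(r)=\infty$, and the least entropy is then asymptotically $2n/\int_1^n\mathrm dr/\phi(r)$. We apply this to forecasting by autoregression.

*Keywords:* Barron's classes; block entropy; covariances of products; nonparametric autoregression; parity checks; weak dependence

## 1. Introduction

Many results in the weak dependence theory of Doukhan and Louhichi (1999) use only bounds for the covariance between a product of past values and a product of future values. Kallabis and Neumann (2006) derived a Bernstein-type inequality from an exponential bound of this kind, and Doukhan and Neumann (2007) extended it to other rates. The usual examples are functions of independent innovations, but the condition itself does not refer to innovations. It is therefore natural to ask how much randomness it forces a sequence to have.

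Earlier work on related questions is qualitative. A non-constant, strongly mixing stationary sequence has positive entropy. Dolgopyat *et al.* (2024) proved that a $C^{1+\alpha}$ diffeomorphism which mixes exponentially with respect to a smooth measure is even Bernoulli. In the other direction, Flaminio (1993) constructed mixing, $k$-wise independent processes of zero entropy, and Dolgopyat *et al.* (2022) constructed smooth systems of zero entropy which obey the central limit theorem. These results do not apply to the condition of Kallabis and Neumann. That condition involves no smooth structure. It also demands much more than exponential mixing of Hölder functions, since the factors may be spread over arbitrarily long stretches of time at no cost.

We determine the minimal growth of the block entropy for exponential and faster rates, including the constant in the case of signs. This gives an integral test for the rates that force a positive entropy rate. To our knowledge, the test, the order of growth and the constant are new.

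The lower bounds follow from a doubling argument in the spirit of Bryc and Dembo (1996) and of the Cantor sets of Merlevède *et al.* (2009). The main work is the construction of a sequence that attains them. We impose overlapping parity checks of all lengths on scrambled blocks of the sequence. Three ingredients are borrowed. Random linear codes and the duality formula are classical (MacWilliams and Sloane 1977). That little entropy suffices to make all products nearly unbiased is the idea of small-bias spaces (Naor and Naor 1993). Expectations of product functions were estimated by sums over a dual code in Benhamouda *et al.* (2021).

Section 2 states the results and Section 3 proves them. Section 4 draws consequences for autoregression, with proofs in Section 5.

## 2. A sharp entropy inequality

Let $\psi:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing, and put
$$\phi(r)=r\psi(r),\qquad \beta=\psi(0),\qquad \Lambda(n)=\int_1^n\frac{\mathrm dr}{\phi(r)}.$$
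We consider strictly stationary sequences $(X_t)_{t\in\mathbb Z}$ with $\mathrm EX_t=0$ and $|X_t|\le M$ such that, for some $K<\infty$ and all $s_1\le\dots\le s_u\le t_1\le\dots\le t_v$,
$$|\mathrm{cov}(X_{s_1}\cdots X_{s_u},X_{t_1}\cdots X_{t_v})|\le K^2M^{u+v-2}\,v\,\mathrm e^{-\phi(t_1-s_u)}.\tag{2.1}$$
For constant $\psi$ this is condition (2.1) of Kallabis and Neumann (2006). We write $\log$ for the logarithm to base 2 and $H$ for Shannon entropy in bits. Let $H_n$ be the entropy of the signs of $X_1,\dots,X_n$, with zero counted as negative.

**Theorem 2.1.** *Suppose that (2.1) holds and that $X_0$ is not almost surely zero.*

(i) *There is $c>0$ such that $H_n\ge cn/(\Lambda(n)+1)$ for all $n$.*

(ii) *If $X_t\in\{-1,1\}$ and $M=1$, there is $C<\infty$ such that, for all $n$,*
$$H_n\ge\frac{2n}{\Lambda(n)+C}.$$

Our main result shows that the constant 2 is attained, even under a stronger condition. A *product function* is a function $f(x)=\prod_tf_t(x_t)$, where $f_t:\{-1,1\}\to\mathbb C$, $|f_t|\le1$, and the *support* $\{t:f_t\not\equiv1\}$ is finite.

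**Theorem 2.2.** *Suppose that $\Lambda(\infty)=\infty$, and let $k\in\mathbb N$. There is a stationary sequence $X=(X_t)_{t\in\mathbb Z}$ of $k$-wise independent symmetric signs such that*
$$H_n\sim\frac{2n}{\Lambda(n)}\tag{2.2}$$
*and, for all integers $r\ge1$ and all product functions $f$ and $g$ supported in $(-\infty,0]$ and $[r,\infty)$ respectively,*
$$|\mathrm E[f(X)g(X)]-\mathrm Ef(X)\,\mathrm Eg(X)|\le\mathrm e^{-\phi(r)}.\tag{2.3}$$
*In particular, (2.1) holds with $K=M=1$.*

A finite-valued stationary sequence is *deterministic* if $X_0$ is almost surely a function of its past. This is equivalent to zero entropy rate, so the theorems give the following test.

**Corollary 2.1.** *A non-constant, finite-valued, deterministic sequence satisfying (2.1) exists if and only if $\int_1^\infty\mathrm dr/\phi(r)=\infty$.*

***Remark 1.*** (i) For $\phi(r)=\beta r$ the minimal entropy is asymptotically $2\beta n/\ln n$. For $\phi(r)=r\ln(\mathrm e+r)$ it is $2n/\ln\ln n$. The rate $\phi(r)=r\ln^{1+\delta}(\mathrm e+r)$ with $\delta>0$ forces linear growth. The last rate also appears, for mixing coefficients, in the large deviation theorem of Bryc and Dembo (1996).

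(ii) The sequence in Theorem 2.2 is determined by its arbitrarily remote past, and also by its arbitrarily remote future. Its coupling coefficients in the sense of Dedecker and Prieur (2004) therefore do not decay in either direction of time. Since its entropy rate is zero, it is not a stationary function of independent innovations. Nevertheless, the inequality of Kallabis and Neumann applies to it.

(iii) We identify the constant only for signs with $M=1$. For general bounded variables, the theorems give the optimal order $n/(\Lambda(n)+1)$.

## 3. Proofs of Theorems 2.1 and 2.2

The function $\phi^{-1}(z)/z$ is non-increasing and at most $1/\beta$. In particular, $\phi^{-1}$ is subadditive.

**Lemma 3.1.** *For $z\ge1$,*
$$\sum_{i\ge0:\ 2^{-i}z\ge2}\frac{\phi^{-1}(2^{-i}z)}{2^{-i}z}\le\frac{\Lambda(z)}{\ln2}+C.$$

***Proof.*** By monotonicity, $\ln2$ times the sum is at most $\int_1^z\phi^{-1}(w)w^{-2}\,\mathrm dw$. By Fubini's theorem, this is at most
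$$\int_0^{z/\beta}\min\{1,1/\phi(r)\}\,\mathrm dr\le1+\Lambda(z)+|\ln\beta|/\beta.\qquad\square$$

***Proof of Theorem 2.1.*** (i) Rescale so that $M=1$, and let $2\gamma=\mathrm E\ln(1+|X_0|)>0$. Put $Q_0=\{1\}$. Let $Q_{i+1}$ consist of $Q_i$ and a translate of $Q_i$ lying to its right at distance $\lceil\phi^{-1}(A2^{i+1})\rceil$, where $A\ge1$. Define
$$m_i=\max_{\sigma\in\{-1,1\}^{Q_i}}\mathrm E\prod_{t\in Q_i}(1+\sigma_tX_t)\ge1.$$
Expanding the products and using (2.1), we get for sufficiently large $A$ and all $i$ that
$$m_{i+1}\le m_i^2+K^22^i4^{2^i}\mathrm e^{-A2^{i+1}}\le m_i^2\mathrm e^\gamma.$$
Since $m_0=1$, it follows that $\ln m_i\le2^i\gamma$.

Let $E_\sigma$ be the event that the signs on $Q_i$ equal $\sigma$. By Jensen's inequality,
$$m_i\ge P(E_\sigma)\exp\Big(\sum_{t\in Q_i}\mathrm E[\ln(1+|X_t|)\mid E_\sigma]\Big).$$
Taking logarithms and averaging with the weights $P(E_\sigma)$ shows that the signs on $Q_i$ have entropy at least $2^i\gamma/\ln2$.

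By Lemma 3.1, $\max Q_i\le C2^i(\Lambda(2^i)+1)$ for some $C\ge1$. The assertion follows on taking the largest $i$ with $C2^i(\Lambda(n)+1)\le n$. If there is no such $i$, use $H_n\ge H_1>0$.

(ii) Let $q(n)$ be the Euclidean norm of the probability vector of $(X_1,\dots,X_n)$. Jensen's inequality gives $H_n\ge-2\log q(n)$. Passing to a marginal can only increase this norm. By (2.1), any fixed number of widely spaced variables are asymptotically independent, so $q(n)\downarrow0$.

Consider two intervals of length $n$ at distance $r$. Subtract the product of their laws from their joint law. The integrals of the Walsh functions against this difference are the covariances in (2.1). By Parseval's identity, the difference has Euclidean norm at most $K^2n\mathrm e^{-\phi(r)}$. Hence
$$q(2n+r)\le q(n)^2+K^2n\mathrm e^{-\phi(r)}.$$
Let $L(z)$ be the least $n$ with $q(n)\le\mathrm e^{-z}/2$. Choosing $r=\lceil\phi^{-1}(2z+\ln(4K^2L(z)))\rceil$ gives
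$$L(2z)\le2L(z)+\phi^{-1}(2z)+C\ln(2L(z)),\qquad z\ge1.$$
In particular, $L$ grows at most polynomially, so the last term is $O(1+\ln z)$. Divide by $2z$, iterate and apply Lemma 3.1. This yields $L(z)\le z(\Lambda(z)+C)/\ln2$ with $C\ge1$.

For large $n$, the number $z=n\ln2/(\Lambda(n)+C)$ lies in $[1,n]$ and therefore satisfies $L(z)\le n$. Thus $H_n\ge2z/\ln2$, as claimed. Small $n$ are covered by enlarging $C$. □

The construction for Theorem 2.2 is guided by the following count, which is not part of the proof. Suppose that a sequence carries $\varepsilon$ bits per site, and impose parity checks of length $t$ with density $\eta/t$. Within a window of length $w$, at most $\eta w\ln2$ checks straddle a given gap. A gap of length $r$ absorbs them if $\eta w\ln2<\varepsilon r$, and the two sides of the window then remain independent. In longer windows, scrambling reduces the correlations of products to $2^{-\varepsilon w/2}$. The two ranges meet when $\eta=\varepsilon^2/(2\psi)$. Since $\eta$ is the loss of entropy per unit of $\ln t$, we expect $1/\varepsilon$ to grow like $\Lambda/2$.

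We now introduce some notation. Intervals are intervals of integers, and geometric variables take values in $\{1,2,\dots\}$. A geometric variable with mean $N$ has entropy at most $\log(\mathrm eN)$. To *cut with probability $p$* means to separate each pair of neighbouring sites independently with probability $p$.

A *family* $\nu=(\nu_\ell)_{\ell\ge1}$ consists of a probability measure on each $\{-1,1\}^\ell$. For $N\ge2$, let $P[\nu,N]$ be the stationary law obtained by cutting $\mathbb Z$ with probability $1/N$ and filling the pieces independently according to $\nu$. A *typical word* $Y$ of $(\nu,N)$ has a geometric length $\ell$ with mean $N$, and conditional law $\nu_\ell$. Put $h(\nu,N)=H(Y)/N$, which is at most 3.

For a finite interval $B$ and a product function $f$, let $\nu_B(f)$ be the integral of $\prod_{t\in B}f_t$ against the copy of $\nu_{|B|}$ on $B$, with $\nu_\emptyset(f)=1$. For $r\ge1$, define
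$$D_\nu(r)=\sup|\nu_B(f)-\nu_{B^-}(f)\,\nu_{B^+}(f)|,\qquad B^-=B\cap(-\infty,r/2],\quad B^+=B\setminus B^-.$$
The supremum is over all $B$ and all product functions whose support misses $(0,r)$.

**Lemma 3.2.** *Under $P[\nu,N]$, the left-hand side of (2.3) is at most $3D_\nu(r)$, and $H_n\le nh(\nu,N)+6N$.*

***Proof.*** Force a cut after the site $\lfloor r/2\rfloor$. Conditioning on the other cuts shows that this changes the expectation of each of $f$, $g$ and $fg$ by at most $D_\nu(r)$. It also makes the two half-lines independent. This proves the first assertion.

The word from site 1 to the next cut has entropy at most $3N$. It is followed by independent typical words. The number of these needed to cover $n$ further sites is a stopping time with mean $1+(n-1)/N$. By Wald's identity, the stopped sequence of words has entropy at most $(N+n)h(\nu,N)$. □

The next lemma attaches to a word a uniform label which is almost invisible to product functions.

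**Lemma 3.3.** *Let $\mu$ be a probability measure on $\{-1,1\}^\ell$, and let $0\le d\le2\ell$ be an integer. There is a pair $(Y,U)$, with $Y\sim\mu$ and $U$ uniform on $\mathbb F_2^d$, such that*
$$H(Y,U)\le\mathrm E\max\{-\log\mu(Y),d\}+2$$
*and $|\mathrm E[f(Y)(-1)^{\xi\cdot U}]|\le20\ell\,2^{-d/2}$ for all product functions $f$ and all $\xi\ne0$.*

***Proof.*** Divide $[0,1)$ into intervals of lengths $\mu(y)$, and also into $2^d$ equal cells. A uniform point determines $Y$ and a cell. Let $U$ be the image of this cell under a bijection onto $\mathbb F_2^d$. Given $Y=y$, at most $2^d\mu(y)+2$ cells are possible, which proves the entropy bound.

Now choose the bijection at random, and fix $f$ and $\xi\ne0$. The expectation in question is $2^{-d}\sum_c\sigma_c\bar f(c)$. Here $\bar f(c)$ is the mean of $f(Y)$ on the cell $c$, and $\sigma$ is a uniformly distributed balanced vector of signs. Generate $\sigma$ by pairing the cells at random and orienting the pairs independently. By Hoeffding's inequality for the real and imaginary parts, the modulus exceeds $10\ell\,2^{-d/2}$ with probability at most $4\mathrm e^{-12\ell^2}$.

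Restrict the values $f_t(\pm1)$ to a $1/(2\ell)$-net of the unit disc with at most $(5\ell)^2$ points. Since $4\cdot2^{2\ell}(5\ell)^{4\ell}\mathrm e^{-12\ell^2}<1$, some bijection works for all these $f$ and all $\xi\ne0$. Replacing the factors one at a time shows that the supremum over all product functions exceeds the maximum over the net by at most half of that supremum. □

We proceed in stages $j\ge j_0$. From now on, constants depend only on $\beta$, and $j_0$ is taken large enough for all the estimates below. Put $N_j=2^{j^2}$, $\psi_j=\psi(N_{j+1})$ and
$$g_j=\begin{cases}(1-j^{-1/5})\,j\ln2/\psi_j,&\psi_j\le j^3,\\0,&\psi_j>j^3.\end{cases}$$
Define
$$y_{j_0}=\tfrac12,\qquad y_{j+1}=y_j+\min\{g_j,\ y_jj^{-1/2}\},\qquad\varepsilon_j=1/y_j-j^{-3}.\tag{3.1}$$
Then $\frac12\le y_j\le Cj^2$. Hence $\varepsilon_jy_j=1-O(1/j)$ and $cj^{-2}\le\varepsilon_j\le2$, uniformly in $j_0$.

**Proposition 3.1.** *If $h(\nu,N_j)\le\varepsilon_j$, there is a family $\nu'$ with the following properties:*

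(a) $h(\nu',N_{j+1})\le\varepsilon_{j+1}$;

(b) $D_{\nu'}(r)\le D_\nu(r)+2^{2-j}\mathrm e^{-\phi(r)}$ *for all $r\ge1$;*

(c) *$P[\nu',N_{j+1}]$ and $P[\nu,N_j]$ have the same marginals on every interval of length $j^5N_j$ and on every set of $j$ sites.*

We first construct $\nu'$ and establish three lemmas. Write
$$N=N_j,\qquad\bar N=j^{10}N,\qquad N'=N_{j+1}=2^{2j+1}N,\qquad\varepsilon=\varepsilon_j,\qquad\rho=1/y_j-1/y_{j+1}.$$
For integers $t$, let $\kappa(t)=\eta/t$ if $j^{20}N\le t\le j^{-5}N'$, and $\kappa(t)=0$ otherwise. Choose $\eta$ so that $\sum_t\kappa(t)=\rho$. The harmonic sum over this range is at least $2j\ln2-25\ln j$, and $\rho\le(y_{j+1}-y_j)/y_j^2$. Therefore
$$\rho\le2j^{-1/2}\varepsilon,\qquad\eta\le\big(1-\tfrac12j^{-1/5}\big)\frac{\varepsilon^2}{2\psi_j}.\tag{3.2}$$

*Labels.* Let $\mu_\ell$ be obtained by cutting $\{1,\dots,\ell\}$ with probability $p_0$ and filling the pieces independently according to $\nu$, where $(1-p_0)(1-1/\bar N)=1-1/N$. Then
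$$P[\mu,\bar N]=P[\nu,N],\qquad D_\mu\le D_\nu.\tag{3.3}$$
The inequality follows by conditioning on the cuts. For each $\ell$, fix a pair $(Y,U)$ from Lemma 3.3 for $\mu_\ell$ and $d=\lfloor\varepsilon\ell\rfloor$. For an interval $J$, place the pair of length $|J|$ on $J$ and write
$$d_J=\lfloor\varepsilon|J|\rfloor,\qquad\hat f_J(\xi)=\mathrm E\Big[(-1)^{\xi\cdot U}\prod_{t\in J}f_t(Y_t)\Big].$$
Thus $\hat f_J(0)=\mu_J(f)$. If $\xi\ne0$ and $J$ misses the support of $f$, then $\hat f_J(\xi)=0$. Call $J$ *regular* if $N^{3/4}\le|J|\le j^{12}N$. For regular $J$, Lemma 3.3 gives
$$|\hat f_J(\xi)|\le2^{-(1-1/j)\varepsilon|J|/2},\qquad\xi\ne0.\tag{3.4}$$

*Checks.* Consider any partition of a finite interval into intervals, which we call *blocks*. The length $|Z|$ of a collection $Z$ of blocks always means its number of sites. Let $I$ be a run of at least two consecutive regular blocks with pairwise different lengths, with first block $J$ and last block $J'$. We call $I$ a *check* if its *size*
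$$b_I=\Big\lfloor\sum_{s\in J}\sum_{t\in J'}\kappa(t-s)\Big\rfloor$$
is positive. Every check satisfies $j^{20}N\le|I|\le N'/2$, and checks can exist only if $\psi_j\le j^3$. For any set $Q$ of sites,
$$\sum\{b_I:\text{ the first block of }I\text{ lies in }Q\}\le\rho|Q|.\tag{3.5}$$
The same bound holds for last blocks.

The *pattern* of a check is its sequence of block lengths. There are finitely many patterns. To each check $I$ and each block $J\subset I$ we shall assign a $d_J\times b_I$ matrix $A_{I,J}$ over $\mathbb F_2$, depending only on $|J|$ and the pattern of $I$. For $a=(a_I)_I$ with $a_I\in\mathbb F_2^{b_I}$, put
$$\xi_J(a)=\sum_{I\supset J}A_{I,J}\,a_I.$$
A check $I$ is *active* if $a_I\ne0$.

**Lemma 3.4.** *The matrices can be chosen so that the following holds for every partition and every $a$. If $Z$ is a non-empty collection of blocks of one active check, and $\xi_J(a)=0$ for all $J\in Z$, then the active checks meeting $Z$ have total size at least $(1-1/j)\varepsilon|Z|$.*

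***Proof.*** Choose a uniformly random matrix independently for each pattern and each length occurring in it.

Consider a potential violation. The active checks meeting $Z$ cover a run of at most $p=\lceil2N'N^{-3/4}\rceil=N^{1/4+o(1)}$ regular blocks. There are at most $2^{2p^2}$ ways to specify the lengths of these blocks, the set of these checks, and $Z$. Fix such data, together with non-zero vectors $a_I$ for these checks.

The blocks of $Z$ have different lengths. Moreover, two different checks containing the same block have different patterns, since the length of the block determines its position in a pattern. The matrices occurring in the vectors $\xi_J(a)$, $J\in Z$, are therefore independent. These vectors are thus independent and uniform, and they all vanish with probability at most $2^{p-\varepsilon|Z|}$.

In a violation there are at most $2^{(1-1/j)\varepsilon|Z|}$ choices of the $a_I$. Hence a violation occurs with probability at most $2^{2p^2+p-\varepsilon N^{3/4}/j}<1$. □

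Fix such matrices. Call $a\ne0$ *connected* if the intersection graph of its active checks is connected. The union of these checks is then an interval, called the *span* of $a$. It consists of regular blocks and has length at least $j^{20}N$.

**Lemma 3.5.** *Let $a$ be connected, with span $S$.*

(i) *The blocks $J\subset S$ with $\xi_J(a)=0$ have total length at most $Cj^{-1/4}|S|$.*

(ii) *Let $G\subset S$ be a non-empty run of blocks on which $\xi(a)$ vanishes. Then $|G|\le N'/2$, the span extends beyond $G$ on both sides, and*
$$(1-5j^{-1/2})\,\varepsilon|G|\le\eta|S|\ln2.$$

***Proof.*** (i) Put $R=j^{1/4}$. Call an active check $I$ *dominant* if no active check meeting it is longer than $R|I|$. For dominant $I$, the active checks meeting $I$ have total size at most $\rho(R+1)|I|$, by (3.5). By Lemma 3.4 and (3.2), the blocks of $I$ on which $\xi(a)$ vanishes have total length at most $Cj^{-1/4}|I|$.

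Let $S_0$ be the union of the dominant checks. A minimal cover of $S_0$ by dominant checks covers each site at most twice. So the required bound holds within $S_0$.

From any active check we reach a dominant one, say $I$, through a chain of intersecting checks whose lengths grow by a factor greater than $R$ at each step. All sites of the initial check lie within distance $|I|/(R-1)$ of $I$. Hence $S$ is covered if each component of $S_0$ is extended on both sides by $1/(R-1)$ times its length. This gives $|S\setminus S_0|\le2|S|/(R-1)$.

(ii) Choose an active check $I$ which maximizes $|I\cap G|$, and put $Z=I\cap G$. Suppose that $Z\ne G$. Then every active check meeting $Z$ has its first or last block in $G$. By maximality, these end blocks lie in an interval of length $3|Z|$. By (3.5), the total size of these checks is at most $6\rho|Z|$, contrary to Lemma 3.4 and (3.2).

Thus $G\subset I$. In particular, $|G|\le N'/2$, and Lemma 3.4 applies to $G$.

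Let $S^-$ and $S^+$ be the parts of $S$ to the left and right of $G$. The checks with an end block in $G$ have total size at most $2\rho|G|$. The other active checks meeting $G$ begin in $S^-$ and end in $S^+$. Consequently,
$$(1-5j^{-1/2})\varepsilon|G|\le\sum_{s\in S^-}\sum_{t\in S^+}\kappa(t-s)\le\eta\int_0^{|S^-|}\!\!\int_0^{|S^+|}\frac{\mathrm dx\,\mathrm dy}{x+y}\le\eta|S|\ln2.$$
For the last step, note that the integral over $[0,\alpha]\times[0,\alpha']$ equals $(\alpha+\alpha')\ln(\alpha+\alpha')-\alpha\ln\alpha-\alpha'\ln\alpha'$. The first inequality also shows that $S^-$ and $S^+$ are non-empty. □

Apply part (i) to one connected component of an arbitrary $a\ne0$. We find that
$$\text{the regular blocks with }\xi_J(a)\ne0\text{ have total length at least }j^{20}N/2.\tag{3.6}$$
In particular, the linear map $a\mapsto\xi(a)$ is injective.

*The new family.* Take a partition and any set $\mathcal I$ of its checks. Draw labels $U_J\in\mathbb F_2^{d_J}$ uniformly from the solutions of
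$$\sum_{J\subset I}A_{I,J}^{\mathrm T}U_J=0,\qquad I\in\mathcal I.\tag{3.7}$$
Then fill the blocks independently, using the conditional law of $Y$ given $U=U_J$. Denote expectation under this law by $\mathrm E_{\mathcal I}$.

The labels have density $\sum_a(-1)^{\xi(a)\cdot U}$ with respect to independent uniform labels, where $a$ runs over the vectors supported on $\mathcal I$. Hence, for every product function $f$,
$$\mathrm E_{\mathcal I}f=\sum_a\prod_J\hat f_J(\xi_J(a)).\tag{3.8}$$
To define $\nu'_\ell$, cut $\{1,\dots,\ell\}$ into blocks with probability $p_1$, where $(1-p_1)(1-1/N')=1-1/\bar N$. Then apply the procedure above with all checks of the partition.

**Lemma 3.6.** *Let $f$ be a product function whose support misses $(0,r)$. Let $J_0$ be a block containing $\lfloor r/2\rfloor$ or $\lfloor r/2\rfloor+1$. Deleting from $\mathcal I$ all checks that contain $J_0$ changes $\mathrm E_{\mathcal I}f$ by at most $2^{-j}\mathrm e^{-\phi(r)}$.*

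***Proof.*** The change is the part of (3.8) in which some active check contains $J_0$. Write such an $a$ as $a'+a''$, where $a'$ is the connected component whose span $S$ contains $J_0$.

For fixed $a'$, the vector $a''$ is arbitrary on the checks of $\mathcal I$ disjoint from $S$. By (3.8), summing the factors outside $S$ over $a''$ gives the expectation of a product function. This has modulus at most 1. The change is therefore at most
$$\sum_{S\supset J_0}\ \sum_{a'\text{ with span }S}\ \prod_{J\subset S}|\hat f_J(\xi_J(a'))|.\tag{3.9}$$

We claim that every non-zero term satisfies
$$\phi(r)\le\big(1-\tfrac13j^{-1/5}\big)\frac{\varepsilon|S|\ln2}{2}.\tag{3.10}$$
If $r\le j^{13}N$, then $\phi(r)\le\psi_jr\le j^{16}N$, whereas $\varepsilon|S|\ge cj^{18}N$. So the claim holds in this case.

Suppose that $r>j^{13}N$. Let $G$ be the run of those blocks of $S$ which lie in $(0,r)$. It contains the regular block $J_0$. Since the term is non-zero, $\xi(a')$ vanishes on $G$. By Lemma 3.5(ii), $G$ has a regular neighbouring block in $S$ on each side. Neither neighbour is contained in $(0,r)$, so
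$$N'/2\ge|G|\ge r-1-2j^{12}N\ge(1-3/j)r.$$
It follows that $r\le N'$, whence $\phi(r)\le\psi_jr$. The same lemma gives $(1-6j^{-1/2})\varepsilon r\le\eta|S|\ln2$. Inserting the bound (3.2) for $\eta$ proves (3.10).

By (3.5), at most $2^{\rho|S|}$ vectors $a'$ have span $S$. Combine this with (3.2), (3.4), Lemma 3.5(i) and (3.10). Every non-zero inner sum in (3.9) is then at most
$$2^{-(1-Cj^{-1/4})\varepsilon|S|/2}\le\mathrm e^{-\phi(r)}\,2^{-|S|/j^3}.$$
At most $w$ intervals of length $w$ contain $J_0$, and $\sum_{w\ge j^{20}N}w2^{-w/j^3}\le2^{-j}$. □

***Proof of Proposition 3.1.*** (a) A typical word $\bar Y$ of $(\mu,\bar N)$ is a concatenation of independent typical words $Y_1,\dots,Y_T$ of $(\nu,N)$. Here $T$ is independent of these words and geometric with mean $j^{10}$. Let $\ell_i$ be the length of $Y_i$, and let $\iota_i$ be minus the logarithm of its probability. Put $h=h(\nu,N)$, so that $\iota_i-h\ell_i$ is centred.

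We have $\iota_i\le\log N+\ell_i-\log\nu_{\ell_i}(Y_i)$. Also, $-\log\nu_{\ell_i}(Y_i)$ exceeds $\ell_i+z$ with probability at most $2^{-z}$. Hence $\mathrm E(\iota_i-h\ell_i)^2\le CN^2$.

Let $\ell$ be the length of $\bar Y$. The value $\mu_\ell(\bar Y)$ is at least the probability of the realized tuple $(T,Y_1,\dots,Y_T)$. Since $h\le\varepsilon$, Lemma 3.3 shows that $\bar Y$ and its label satisfy
$$H(\bar Y,U)\le\varepsilon\bar N+H(\ell)+H(T)+2+\mathrm E\Big|\sum_{i\le T}(\iota_i-h\ell_i)\Big|\le(\varepsilon+Cj^{-5})\bar N.\tag{3.11}$$

A typical word $Y'$ of $(\nu',N')$ consists of $T'$ blocks, where $T'$ is geometric with mean $N'/\bar N$. The block lengths are independent of each other and of $T'$, and are geometric with mean $\bar N$. By (3.6), the equations (3.7) are linearly independent, and each single label is uniform given the partition. Applying the chain rule to the partition, the labels and the contents gives
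$$H(Y')\le H(T')+\frac{N'}{\bar N}H(\bar Y,U)-\mathrm E\sum_Ib_I.\tag{3.12}$$

The probability that some block is not regular, or that two blocks have the same length, is at most
$$\mathrm ET'\,(N^{-1/4}+\mathrm e^{-j^2})+\mathrm E(T')^2/\bar N\le2^{-j^2/5}.$$
Outside this event, $\sum_Ib_I\ge\rho(\ell'-j^{-5}N')-(T')^2$, where $\ell'$ is the length of $Y'$. By the Cauchy–Schwarz inequality, $\mathrm E\sum_Ib_I\ge(\rho-Cj^{-5})N'$. Together with (3.11) and (3.12), this gives
$$h(\nu',N')\le\varepsilon-\rho+Cj^{-5}=1/y_{j+1}-j^{-3}+Cj^{-5}\le\varepsilon_{j+1}.$$

(b) We may assume that $B$ contains both $\lfloor r/2\rfloor$ and $\lfloor r/2\rfloor+1$. The law $\nu'_{B^-}\otimes\nu'_{B^+}$ is generated like $\nu'_B$, except that a cut between these two sites is forced and checks across it are omitted. Use the same remaining cuts for both laws, and condition on them.

In each law, delete the checks which contain either of the two sites. By Lemma 3.6, the total cost is at most $4\cdot2^{-j}\mathrm e^{-\phi(r)}$.

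The two laws now have the same checks with the same matrices. They differ at most on one block $J_0$, whose content is independent of the rest. It has law $\mu_{J_0}$ in one case and $\mu_{J_0^-}\otimes\mu_{J_0^+}$ in the other. The remaining difference is therefore at most $D_\mu(r)\le D_\nu(r)$.

(c) Let $f$ be a product function supported on one of the sets in question. Under $P[\nu',N']$, the blocks arise from cutting $\mathbb Z$ with probability $1/\bar N$. The regular blocks meeting the support of $f$ have total length at most $j^{13}N$. By (3.6), every term of (3.8) with $a\ne0$ vanishes. Thus $f$ has the same expectation as under $P[\mu,\bar N]$, which equals $P[\nu,N]$ by (3.3). Product functions determine the marginals, so (c) follows. □

***Proof of Theorem 2.2.*** Take $j_0\ge\max\{k,5\}$ sufficiently large. Let $\nu^{(j_0)}$ be the family of uniform distributions. Then $D_{\nu^{(j_0)}}=0$ and $h(\nu^{(j_0)},N_{j_0})\le3/2\le\varepsilon_{j_0}$. Proposition 3.1 produces families $\nu^{(j)}$ for all $j\ge j_0$.

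By part (c), there is a stationary law which agrees with $P[\nu^{(j)},N_j]$ on intervals of length $n_j=j^5N_j$, for every $j$. Its $k$-dimensional marginals are uniform. Since $3\sum_{j\ge j_0}2^{2-j}\le1$, part (b) and Lemma 3.2 give (2.3).

By stationarity, $H_n/n$ is non-increasing. Hence Lemma 3.2 also gives
$$H_n/n\le\varepsilon_j+6j^{-5}\le1/y_j,\qquad n\ge n_j.\tag{3.13}$$

It remains to estimate $y_j$. We first show that the minimum in (3.1) equals $g_j$ for all large $j$. Suppose instead that $g_j>y_jj^{-1/2}$ for some large $j$. Then $\psi_j\le2j^{3/2}$, and so $g_i\ge g_j/3$ for $j/2\le i<j$. Since $y_j<j^{1/2}g_j$, at most $3j^{1/2}$ of these indices have increment $g_i$. Each of the others multiplies $y_i$ by at least $1+j^{-1/2}$. Thus $y_j\ge\frac12(1+j^{-1/2})^{j/4}$, which contradicts $y_j\le Cj^2$.

Now put $s_j=\sum_{i\le j}i\ln2/\psi_i$. We have
$$\Lambda(N_{i+2})-\Lambda(N_{i+1})\le(2i+3)\ln2/\psi_i.$$
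Therefore $s_j\to\infty$ and $\Lambda(N_{j+2})\le(2+o(1))s_j$. Since $\psi_i$ is non-decreasing, $s_j-s_{j-1}\le2s_j/j$. The indices with $\psi_i>i^3$ make a bounded contribution to $s_j$. It follows that $y_j\sim s_{j-1}\sim s_j$.

For $n_j\le n<n_{j+1}$ we have $n\le N_{j+2}$. So (3.13) yields $H_n\le(2+o(1))n/\Lambda(n)$. Theorem 2.1(ii) supplies the matching lower bound. □

## 4. Nonparametric autoregression

Throughout this section, $\Lambda(\infty)=\infty$. Consider forecasting a sequence of signs from $d$ lagged values. Under logarithmic loss, the smallest expected loss of a one-step forecast is
$$R_d=H(X_{t+1}\mid X_t,\dots,X_{t-d+1})=H_{d+1}-H_d.$$
Weak dependence limits how quickly additional lags can reduce this loss.

**Theorem 4.1.** *Under the assumptions of Theorem 2.1(ii),*
$$\limsup_{d\to\infty}\Lambda(d)R_d\ge2.$$
*For the sequence of Theorem 2.2, $\Lambda(d)R_d\to2$.*

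Kallabis and Neumann (2006) use squared loss and estimate the $m$-step-ahead autoregression function
$$f^{(d)}(x_1,\dots,x_d)=\mathrm E(X_{t+m}\mid X_t=x_1,\dots,X_{t-d+1}=x_d).$$
Following Barron (1993), they assume in particular a representation
$$f(x)=\int_{\mathbb R^d}\mathrm e^{\mathrm i\omega^{\mathrm T}x}F(\mathrm d\omega),\qquad|F|(\mathbb R^d)\le L_0.\tag{4.1}$$
For the extremal sequence, unrestricted forecasts become perfect as $d$ grows. Forecasts of the form (4.1) remain almost useless, whatever the number of lags, when $L_0$ is small compared with $\mathrm e^{\phi(m)}$.

**Theorem 4.2.** *For the sequence of Theorem 2.2, as $d\to\infty$ and uniformly in $m\ge1$,*
$$\mathrm E\big(X_{t+m}-f^{(d)}(X_t,\dots,X_{t-d+1})\big)^2\le(2+o(1))\frac m{\Lambda(d)}.$$
*For all $d$ and $m$, every real-valued $f$ satisfying (4.1) has*
$$\mathrm E\big(X_{t+m}-f(X_t,\dots,X_{t-d+1})\big)^2\ge1-2L_0\mathrm e^{-\phi(m)}.$$

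***Remark 2.*** The statistical results of Kallabis and Neumann rest on their condition (A1), which admits arbitrary square-integrable functions of the past. That condition makes $\mathrm E[f^{(d)}(X_t,\dots,X_{t-d+1})^2]$ exponentially small in $m$, uniformly in $d$. For the extremal sequence, this quantity tends to 1 as $d\to\infty$, for every $m$. So (2.1) implies no version of (A1), however slow the rate.

## 5. Proofs of the forecasting results

***Proof of Theorem 4.1.*** Since $\Lambda(2d)-\Lambda(d)\le\ln2/\beta$ and $\Lambda(d)\uparrow\infty$, the function $\Lambda$ is slowly varying. By Karamata's theorem,
$$\sum_{2\le d<n}\frac1{\Lambda(d)}\sim\frac n{\Lambda(n)}.$$
If the upper limit were less than 2, summing $R_d$ would contradict Theorem 2.1(ii).

By stationarity, the increments of $H_n$ are non-increasing, so
$$(H_{2d}-H_d)/d\le R_d\le H_d/d.$$
Under (2.2), both bounds are asymptotic to $2/\Lambda(d)$. □

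***Proof of Theorem 4.2.*** A sign which equals 1 with probability $p$ has variance $4p(1-p)$, and this is at most its entropy in bits. The first expectation is therefore at most
$$H(X_{t+m}\mid X_t,\dots,X_{t-d+1})\le H_{d+m}-H_d\le mH_d/d.$$
Now apply (2.2).

Each $x\mapsto\mathrm e^{\mathrm i\omega^{\mathrm T}x}$ is a product function, and $\mathrm EX_{t+m}=0$. Integrating (2.3) against $|F|$ gives
$$|\mathrm E[X_{t+m}f(X_t,\dots,X_{t-d+1})]|\le L_0\mathrm e^{-\phi(m)}.$$
Expanding the square proves the second assertion. □
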